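\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\class}{\mathcal{C}_{\rho}^{\beta,p}}

\title{A Short Proof of the Risk Bound for Gradient Descent\\
in Separable Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the population risk of unregularized Gradient Descent on linearly separable data with $k$ classes. \citet{sk25} bounded this risk, with high probability, for convex losses that decay to zero and whose template is smooth in the $p$-norm. Their proof goes through covering numbers, fat-shattering dimension, chaining and local Rademacher complexity. We give a short, self-contained proof that uses none of these. It draws a uniformly random loss threshold, perturbs the model by Gaussian noise whose variance is proportional to that threshold, and applies Markov's and Jensen's inequalities once each. This recovers the theorem in full, for all $2\le p\le\infty$, with explicit constants and smaller logarithmic factors.
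\end{abstract}

\section{Introduction}

On separable data, gradient descent (GD) can generalize with no regularization, even though its iterates may grow without bound. An asymptotic explanation was given by \citet{soudry18}: for the logistic loss, the direction of the iterates tends to the max-margin separator. \citet{ravi24} carried this over to a family of multiclass losses, using the loss templates of \citet{wang24}. For binary labels there is also a detailed finite-time theory \citep{shamir21,sk22,telgarsky22,sk23}, in which the risk is governed by the tail of the loss.

With more classes the geometry of the loss enters as well. The main theorem of \citet[Theorem~1]{sk25} concerns losses whose template is $\beta$-smooth in the $L_p$ norm and decays at rate $\rho$. It states that after $T$ steps on $n$ examples with $k$ classes and margin $\gamma$, the risk of GD is, with high probability,
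\begin{equation}\label{eq:intro}
\widetilde O\left(\frac{\beta k^{2/p}\rho^{-1}(\epsilon/k)^2}{\gamma^2\min\{T,n\}}\right),
\end{equation}
where $\epsilon$ is an accuracy level matched to $T$.

The hard part of \eqref{eq:intro} is to obtain a $1/n$ rate that is free of the dimension and valid for $T$ much larger than $n$. The existing proof compares covers of a localized loss class with covers of a scalar linear class on $nk$ auxiliary points. It bounds the latter through the fat-shattering dimension, and bounds that dimension by a worst-case Rademacher complexity. It then evaluates an entropy integral and applies a fixed-point theorem of \citet{bousquet02}. Several of these steps are substantial imported results, and it is natural to ask whether they are needed.

In this work we show that they are not. Our starting point is that a number in $[0,M]$ equals $M$ times the probability that it exceeds a threshold $u$ drawn uniformly from $[0,M]$. To decide, up to a constant factor, whether a smooth nonnegative loss exceeds $u$, one can tolerate Gaussian noise in the model with variance proportional to $u$. Moving the center of this noise from a fixed model to the learned one has a relative entropy cost proportional to $1/u$. Thresholds below $M/n$ may be ignored, and over the remaining ones the cost integrates to a logarithm. These observations make up the whole statistical argument.

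\subsection{Summary of Contributions}

\begin{itemize}
\item We reprove \eqref{eq:intro} with the original assumptions, algorithm and step size (Theorem~\ref{thm:main}). No result from learning theory is assumed, and the only tail estimate used is the one for a scalar Gaussian.

\item The bound is explicit. The $1/T$ term has no hidden logarithm, and the $1/n$ term carries a factor of order $\log(2kn)\log(n+1)+\log(1/\delta)$. In the original proof, $\log(1/\delta)$ multiplies a product of three logarithms.

\item Our main tool is a uniform generalization bound (Theorem~\ref{thm:uniform}), proved by the random-threshold argument above. It replaces the entire Rademacher analysis.
\end{itemize}

The lower bound of \citet{sk25} for $p=2$ is a separate theorem, proved by explicit constructions, and we do not revisit it.

\subsection{Additional related work}

\paragraph{Risk bounds for GD on separable data.}
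We keep the plan of \citet{sk23,sk25}: compare GD with a rescaled separator, deduce that its output has small norm and small training loss, and apply a uniform bound. Inequalities of the form \eqref{eq:compare} below also appear in those papers, where they are derived from the self-bounding property of smooth functions. Our optimization lemma is the standard analysis of GD \citep[see, e.g.,][]{beck09}. Other approaches do not give the full theorem. The stability bounds of \citet{sk22} hold in expectation and assume an additional self-boundedness condition, and the bound of \citet{telgarsky22} for batch methods requires $T\le n$.

\paragraph{Fast rates for smooth losses.}
The route through fat-shattering and local Rademacher complexity is due to \citet{srebro10}. \citet{reeve20} adapted it to vector-valued predictors, with a reduction to scalar predictors also found in \citet{lei19}. The binary analysis of \citet{sk23} is brief because it invokes the theorem of \citet{srebro10}, from which it inherits a factor $\log^3 n$. For $k=2$ our direct argument gives $\log^2 n$.

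\paragraph{PAC-Bayesian margin bounds.}
The proof of Theorem~\ref{thm:uniform} is a PAC-Bayesian argument \citep{mcallester99}, in the linear form used by \citet{catoni07}, written out in full. Perturbing a linear model by Gaussian noise, and then removing the noise at the price of a margin, is the method of \citet{langford02} and \citet{mcallester03}; see \citet{neyshabur18} for a multiclass version. These works bound the classification error. Recently \citet{lemire26} derandomized PAC-Bayesian bounds for smooth losses by means of Rademacher complexity, obtaining terms of order $1/\sqrt n$. PAC-Bayesian bounds involving many scales appear in the work of \citet{audibert07} on chaining.

\paragraph{Level sets of the loss.}
Reducing a real-valued loss to the indicators of its level sets is classical \citep{vapnik98,cortes19}. Closest to our argument, \citet[Section~5]{cortes21} combine this reduction with margin bounds. They use one margin for all levels, and it appears as an additive term in their bound. What we add to these ideas is a noise variance, and hence a margin, that grows with the level. This choice yields the $1/n$ rate, and we are not aware of an earlier use of it for this purpose.

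\section{Problem Setup}

We work in the setting of \citet{sk25}. Let $k\ge2$, and let $\D$ be a distribution on examples $z=(x,y)\in\R^d\times[k]$. A model is a matrix $W\in\R^{k\times d}$ with rows $W^1,\dots,W^k$. We use the Frobenius norm and inner product on matrices, and natural logarithms.

\begin{assumption}[Separability]\label{ass:sep}
There are $\gamma>0$ and a model $W_*$ with $\|W_*\|_F\le1$ such that $\D$-almost every $(x,y)$ satisfies $\|x\|_2\le1$ and $\langle W_*^y-W_*^j,x\rangle\ge\gamma$ for all $j\ne y$.
\end{assumption}

Let $\Z$ be the set of examples with these two properties. After discarding a null set, all examples lie in $\Z$. For a loss $\ell:\R^k\times[k]\to[0,\infty)$, write $\ell_z(W)=\ell(Wx,y)$. The population risk, and the empirical risk on an i.i.d.\ sample $S=(z_1,\dots,z_n)$, are
\[
L(W)=\E_{z\sim\D}[\ell_z(W)],\qquad \hL(W)=\frac1n\sum_{i=1}^n\ell_{z_i}(W).
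\]

\subsection{Loss Functions and Templates}

Fix $\beta>0$ and $p\in[2,\infty]$, and let $1/p+1/q=1$. For $v\in\R^k$, let $D_yv=(v_y-v_j)_{j\ne y}\in\R^{k-1}$.

\begin{definition}[Tail function]
A \emph{tail function} is a convex, $1$-Lipschitz, $\beta$-smooth function $\rho:[0,\infty)\to[0,\infty)$ that decreases strictly to $0$ and has $\rho(0)\ge1$ and $|\rho'(0)|\ge\frac12$.
\end{definition}

\begin{definition}[$\rho$-tailed losses]
The class $\class$ consists of the losses $\ell(v,y)=\tilde\ell(D_yv)$ whose \emph{template} $\tilde\ell:\R^{k-1}\to[0,\infty)$ is convex and differentiable, and satisfies
\begin{itemize}
\item[(a)] $\|\nabla\tilde\ell(a)-\nabla\tilde\ell(b)\|_q\le\beta\|a-b\|_p$ for all $a,b$;
\item[(b)] $\tilde\ell(a)\le\sum_{j=1}^{k-1}\rho(a_j)$ whenever all entries of $a$ are positive.
\end{itemize}
\end{definition}

The original definition also asks that $\tilde\ell$ tend to zero along positive rays, which we do not use. Throughout, we set
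\[
\kappa=\beta k^{2/p},\qquad
\|V\|_z=\|D_yVx\|_\infty=\max_{j\ne y}|\langle V^y-V^j,x\rangle|,
\]
with $\kappa=\beta$ when $p=\infty$. Since $\|x\|_2\le1$, we have $\|V\|_z^2\le2\|V\|_F^2$. The geometry of the template enters the analysis only through the next lemma (see proof in Appendix~\ref{app:main}).

\begin{lemma}\label{lem:smooth}
Let $\ell\in\class$. For all $z\in\Z$ and $W,V\in\R^{k\times d}$,
\begin{align}
\ell_z(W+V)&\le\ell_z(W)+\langle\nabla\ell_z(W),V\rangle+\tfrac{\kappa}{2}\|V\|_z^2,\label{eq:taylor}\\
\ell_z(W+V)&\le2\ell_z(W)+\kappa\|V\|_z^2.\label{eq:compare}
\end{align}
\end{lemma}

\subsection{Unregularized Gradient Descent}

GD with step size $\eta>0$ starts from $W_1=0$, iterates $W_{t+1}=W_t-\eta\nabla\hL(W_t)$, and returns $W_T$.

\section{Risk Bounds for GD via a Random Threshold}\label{sec:main}

This section proves the following explicit form of Theorem~1 of \citet{sk25}.

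\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:sep} holds. Let $p\in[2,\infty]$, let $\rho$ be a tail function and $\ell\in\class$, and take $T,n\ge1$ and $\delta\in(0,1)$. Run GD with $\eta=1/(6\beta k^{2/p})$. With probability at least $1-\delta$ over $S$, for all $\epsilon\in(0,\frac12]$ satisfying $\eta\gamma^2T\le\rho^{-1}(\epsilon/k)^2/\epsilon$,
\[
L(W_T)\le\frac{252\,\beta k^{2/p}\rho^{-1}(\epsilon/k)^2}{\gamma^2}
\left(\frac1T+\frac{\log(2kn)\log(n+1)+\log(1/\delta)+2}{n}\right).
\]
\end{theorem}

We first relate the population risk to the empirical risk, then record the guarantee of GD on the sample, and finally combine the two.

\subsection{A Uniform Bound for Smooth Templates}

\begin{theorem}\label{thm:uniform}
Let $\ell\in\class$. Fix $U\in\R^{k\times d}$, $M>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $W$ with $\sup_{z\in\Z}\ell_z(W)\le M$ satisfies
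\[
L(W)\le14\hL(W)+\frac{28\kappa\|W-U\|_F^2\log(2kn)\log(n+1)+14M\bigl(\log(1/\delta)+2\bigr)}{n}.
\]
\end{theorem}

To motivate the construction, consider adding noise of a fixed variance $\sigma^2$ to $W$. This costs about $\kappa\sigma^2$ in the loss and $M\|W-U\|_F^2/(\sigma^2n)$ in generalization, so even the best $\sigma$ gives only $1/\sqrt n$. We instead let $\sigma$ depend on the level at which the loss is tested.

\begin{proof}
Let $u$ be uniform on $[M/n,\,M/n+M]$, and let $G\in\R^{k\times d}$ have i.i.d.\ standard Gaussian entries, with $u$, $G$ and $S$ independent. Define
\[
\sigma^2=\frac{u}{4\kappa\log(2kn)},\qquad
\Phi_u(V)=\frac n2\Pr_{z\sim\D}\bigl(\ell_z(V)>3u\bigr)-\sum_{i=1}^n\mathbf 1\{\ell_{z_i}(V)>3u\}.
\]
We bound $\E_{u,G}\,\Phi_u(W+\sigma G)$ from below and from above.

\medskip\noindent\emph{Lower bound.}
Fix $z\in\Z$ and a model $W$ as in the statement. The $k-1$ entries of $D_yGx$ are centered Gaussians of variance at most $2$, so $\Pr(\|G\|_z^2>s)\le2ke^{-s/4}$. Taking $s=4\log(2kn)$ shows that $\kappa\|\sigma G\|_z^2\le u$ except with probability $1/n$. When this inequality holds, \eqref{eq:compare} shows that each of $\ell_z(W)$ and $\ell_z(W+\sigma G)$ is at most twice the other plus $u$. Hence
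\[
\ell_z(W)>7u\quad\Longrightarrow\quad\ell_z(W+\sigma G)>3u\quad\Longrightarrow\quad\ell_z(W)>u.
\]
For $a\in[0,M]$ we have $a/M-1/n\le\Pr(u<a)\le a/M$, and therefore
\[
\frac{\ell_z(W)}{7M}-\frac2n\;\le\;\Pr_{u,G}\bigl(\ell_z(W+\sigma G)>3u\bigr)\;\le\;\frac{\ell_z(W)}{M}+\frac1n.
\]
Average the left inequality over $z\sim\D$ and sum the right one over the sample. For every $S$, this gives
\begin{equation}\label{eq:lower}
\E_{u,G}\,\Phi_u(W+\sigma G)\ge\frac{n}{14M}\bigl(L(W)-14\hL(W)\bigr)-2.
\end{equation}

\medskip\noindent\emph{Upper bound.}
For fixed $V$ and $u$, put $\pi=\Pr_z(\ell_z(V)>3u)$. The examples are independent, so
\[
\E_S\,e^{\Phi_u(V)}=e^{n\pi/2}\bigl(1-(1-e^{-1})\pi\bigr)^n\le1.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over $S$ we have $\E_{u,G}\,e^{\Phi_u(U+\sigma G)}\le1/\delta$. This event does not involve $W$. Fix a sample in it, take any $W$, and let $A=(W-U)/\sigma$. For each $u$, substituting $G+A$ for $G$ in the Gaussian integral gives
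\[
\frac1\delta\ge\E_{u,G}\,e^{\Phi_u(U+\sigma G)}
=\E_{u,G}\exp\Bigl(\Phi_u(W+\sigma G)-\langle A,G\rangle-\tfrac12\|A\|_F^2\Bigr).
\]
Take logarithms and apply Jensen's inequality. Since $\E\langle A,G\rangle=0$ and $\E[1/u]=\log(n+1)/M$, we obtain
\begin{equation}\label{eq:upper}
\E_{u,G}\,\Phi_u(W+\sigma G)\le\log\frac1\delta+\frac{2\kappa\|W-U\|_F^2\log(2kn)\log(n+1)}{M}.
\end{equation}
Combining \eqref{eq:lower} with \eqref{eq:upper} and multiplying by $14M/n$ proves the theorem.
\end{proof}

\subsection{Optimization Error and Distance to a Reference Model}

Theorem~\ref{thm:uniform} calls for bounds on the empirical risk of $W_T$ and on its distance from a fixed model. One standard inequality supplies both (see proof in Appendix~\ref{app:main}).

\begin{lemma}\label{lem:gd}
Let $\ell\in\class$ and $\eta\le1/(2\kappa)$. For every $U\in\R^{k\times d}$ and $T\ge1$,
\[
2\eta(T-1)\hL(W_T)+\|W_T-U\|_F^2\le\|U\|_F^2+2\eta(T-1)\hL(U).
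\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We apply the two preceding results with $U$ a multiple of the separator $W_*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\epsilon\mapsto\rho^{-1}(\epsilon/k)$ is positive, continuous and decreasing on $(0,\frac12]$. Thus the admissible values of $\epsilon$ form an interval $(0,\epsilon_0]$ that does not depend on $S$, and the claimed bound is strongest at $\epsilon_0$. It suffices to treat $\epsilon=\epsilon_0$.

Let $R=\rho^{-1}(\epsilon/k)/\gamma$ and $U=RW_*$. The condition on $\epsilon$ reads $\eta T\epsilon\le R^2$, and in particular $\epsilon\le6\kappa R^2$. For $z\in\Z$, each entry of $D_yUx$ is at least $\rho^{-1}(\epsilon/k)$, so property~(b) gives $\ell_z(U)\le\epsilon$. By Lemma~\ref{lem:gd},
\begin{equation}\label{eq:gd}
2\eta(T-1)\hL(W_T)+\|W_T-U\|_F^2\le3R^2.
\end{equation}
Then \eqref{eq:compare} shows that for all $z\in\Z$,
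\[
\ell_z(W_T)\le2\epsilon+2\kappa\|W_T-U\|_F^2\le18\kappa R^2=:M.
\]
Moreover, $\hL(W_T)\le M/T$. For $T=1$ this follows from the last display, and for $T\ge2$ it follows from \eqref{eq:gd}, because $2(T-1)\ge T$ and $3R^2/\eta=M$. Neither $U$ nor $M$ depends on $S$, so Theorem~\ref{thm:uniform} gives, with probability at least $1-\delta$,
\[
L(W_T)\le\frac{252\kappa R^2}{T}+\frac{84\kappa R^2\log(2kn)\log(n+1)+252\kappa R^2\bigl(\log(1/\delta)+2\bigr)}{n}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

We specialize Theorem~\ref{thm:main} to the two kinds of tails considered by \citet{sk25}, and recover their rates with the logarithms displayed. In both cases $\eta=1/(6\beta k^{2/p})$. The calculations are in Appendix~\ref{app:examples}.

\subsection{Exponentially-tailed losses}

\begin{corollary}\label{cor:exp}
If $\ell\in\class$ for the tail function $\rho(s)=e^{-s}$, then
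\[
\E[L(W_T)]=O\left(\frac{\beta k^{2/p}\log^2(2kT)}{\gamma^2}\left(\frac1T+\frac{\log^2(2kn)}{n}\right)\right).
\]
\end{corollary}

For $p=\infty$, the case of the cross-entropy loss, the number of classes appears only inside logarithms.

\subsection{Polynomially-tailed losses}

\begin{corollary}\label{cor:poly}
Let $\ell\in\class$, where $\rho(s)\le cs^{-\alpha}$ for some $c,\alpha>0$ and all $s>0$. If $\eta\gamma^2T\ge2\rho^{-1}(\frac1{2k})^2$, then
\[
\E[L(W_T)]=O\left(\Bigl(\frac{\beta k^{2/p}}{\gamma^2}\Bigr)^{\frac{\alpha}{2+\alpha}}(ckT)^{\frac{2}{2+\alpha}}\left(\frac1T+\frac{\log^2(2kn)}{n}\right)\right).
\]
\end{corollary}

\appendix

\section{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:gd}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $a=D_yWx$ and $h=D_yVx$. By H\"older's inequality and property~(a),
\[
\tilde\ell(a+h)-\tilde\ell(a)-\langle\nabla\tilde\ell(a),h\rangle
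=\int_0^1\langle\nabla\tilde\ell(a+sh)-\nabla\tilde\ell(a),h\rangle\,ds
\le\frac\beta2\|h\|_p^2\le\frac\kappa2\|h\|_\infty^2,
\]
which is \eqref{eq:taylor}. To get \eqref{eq:compare}, add \eqref{eq:taylor} for $V$ and for $-V$, and use $\ell_z(W-V)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Let $g_t=\nabla\hL(W_t)$. Average \eqref{eq:taylor} over the sample with $V=-\eta g_t$, and use $\|V\|_z^2\le2\|V\|_F^2$ and $\kappa\eta\le\frac12$. This gives the first inequality below, and convexity gives the second:
\begin{align*}
\hL(W_{t+1})\le\hL(W_t)-\frac\eta2\|g_t\|_F^2
&\le\hL(U)+\langle g_t,W_t-U\rangle-\frac\eta2\|g_t\|_F^2\\
&=\hL(U)+\frac{\|W_t-U\|_F^2-\|W_{t+1}-U\|_F^2}{2\eta}.
\end{align*}
The first inequality also shows that $\hL(W_T)\le\hL(W_{t+1})$ for $t<T$. Sum over $t=1,\dots,T-1$ and recall that $W_1=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

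Fix an admissible $\epsilon$ and let $r=\rho^{-1}(\epsilon/k)$. Theorem~\ref{thm:main} has the form $\Pr(L(W_T)>a+bs)\le e^{-s}$ for all $s>0$, which implies $\E[L(W_T)]\le a+b$. Hence
\begin{equation}\label{eq:mean}
\E[L(W_T)]=O\left(\frac{\kappa r^2}{\gamma^2}\left(\frac1T+\frac{\log^2(2kn)}{n}\right)\right).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Since $e^{-s}$ is $\beta$-smooth on $[0,\infty)$, we have $\beta\ge1$. Also, $\gamma^2\le\|W_*\|_z^2\le2$ for $z\in\Z$. For $\epsilon=1/(2T)$ we therefore have $\eta\gamma^2T\epsilon\le\frac16\le\log^2(2kT)=r^2$. So $\epsilon$ is admissible, and \eqref{eq:mean} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By continuity and the assumption on $T$, some $\epsilon\in(0,\frac12]$ satisfies $r^2=\eta\gamma^2T\epsilon$. Since $\epsilon=k\rho(r)\le ckr^{-\alpha}$, it follows that $r^2\le(ck\eta\gamma^2T)^{2/(2+\alpha)}$. Substitute this bound and $\eta=1/(6\kappa)$ in \eqref{eq:mean}.
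\end{proof}

\end{document}
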